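# Fairness in Load Aggregation from Aggregate Measurements Takes Exponential Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A load aggregator broadcasts one signal to $N\ge3$ distributed energy resources (DERs) and measures only their aggregate response. Mareček et al. call such a loop fair if all DERs have the same long-run average output. We ask how quickly any controller can achieve this for memoryless on/off DERs with unknown responses, given that some distribution of the signal is fair.

Suppose first that the number of active DERs is measured exactly. For polynomial responses of degree at most $d$, the minimax expected gap between the DERs' shares after $T$ steps is of order $\min\{1,(N^2/T)^{1/4}\}$ for $d=1,2$ and of order $T^{-1/(2N)}$ for every $d\ge3$, with constants depending only on $d$. From cubic responses onwards, a gap $\varepsilon$ therefore takes $(\Theta(1)/\varepsilon)^{2N}$ steps. For smooth responses, fairness can be unattainable. Next, consider any static meter with a fixed number of possible readings, whatever the capacities and network losses behind it. We show that sinusoidal responses force a time exponential in $N$ for a small fixed gap. Finally, for the exact count and $d\ge3$, we derive a nearly tight trade-off between predictability and fairness.

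## I. Introduction

Power systems with much intermittent generation increasingly rely on ensembles of small DERs for balancing. An aggregator closes a feedback loop around the ensemble: it broadcasts a price or an incentive, each DER responds at random, and a meter reports the total.

Mareček, Roubalík, Ghosh, Shorten and Wirth [1] proposed two requirements for this loop. It is *predictable* if the long-run average output of each DER is independent of the initial state. It is *fair* if these averages coincide. Their main theorem concerns unique ergodicity, and hence predictability, under incrementally input-to-state stable (iISS) controllers. They then ask which other controllers could guarantee fairness.

Unique ergodicity does not make the averages coincide. DERs with different responses receive equal shares only if the signal is suitably distributed, and the aggregator has to find such a distribution while seeing only the total. This raises three questions:

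- (a) whether any controller can find one, given that one exists;
- (b) how long this takes;
- (c) whether unequal capacities and alternating-current (AC) losses help, since they break the symmetry of the total.

We study these questions for memoryless on/off DERs, the kind simulated in [1]. Our lower bounds cover all causal controllers, including randomised, time-varying and unstable ones.

First, we show that the answer to (a) is negative for smooth, strictly increasing responses, even if the number of active DERs is measured exactly (Theorem 1).

As our main result, we answer (b) for this exact count (Theorem 2). The table gives the worst-case time needed to bring the expected gap between shares down to a small $\varepsilon$, among ensembles that can be treated fairly.

| Responses | Time |
|---|---|
| affine or quadratic | $\Theta(N^2\varepsilon^{-4})$ |
| polynomial of fixed degree $d\ge3$ | $(\Theta(1)/\varepsilon)^{2N}$ |
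| bounded and analytic on a fixed ellipse | $\varepsilon^{-\Theta(N)}$ |
| smooth | infinite |

With individual meters, $O(\varepsilon^{-2}\log N)$ steps suffice for every fixed degree. The exponential cost is thus due to aggregation.

Next, we address (c). For every static meter with $B$ possible readings, sinusoidal responses force $\log(2NT)\ge cN/(B+\varepsilon^2B^2)$ when $\varepsilon$ is small (Theorem 3). No assumption on the network is needed.

Finally, we return to predictability, with the exact count and polynomial responses of degree $d\ge3$. A controller that becomes predictable within $\tau$ steps leaves a *permanent* gap of at least $\tau^{-1/(2N)}/60$ on some ensemble. An iISS controller with an additional random input nearly attains this bound (Theorem 4).

## II. Related Work

The closed-loop model is due to Fioravanti et al. [2], and non-linear filters are treated in [1] and [3]. These papers study invariant measures. We take the model and the definition of fairness from [1], but use none of its theorems. Chen et al. [4] study conflicts between several fairness criteria in the pricing problem of a virtual power plant. In our setting there is no such conflict, because a fair policy exists by assumption.

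At a fixed signal, the number of active DERs has a Poisson binomial law. The closest earlier lower bound is that of Diakonikolas, Kane and Stewart [5, Prop. 14]. Using level sets of Chebyshev polynomials, they show that estimating the parameters of such a law to accuracy $\varepsilon$ takes $2^{\Omega(1/\varepsilon)}$ samples when $N\ge1/\varepsilon$. Fotakis et al. [6] extend this to samples from powers of the law, and give an upper bound by root finding. Exponents inversely proportional to the number of components are also familiar from mixture estimation [7].

Our Lemma 2 is a form of the Chebyshev construction in [5]. The bound in [5], however, does not grow with $N$ at a fixed accuracy, and a fair controller need not estimate any parameters. We obtain an exponential bound at a fixed accuracy by hiding how the parameters are linked across different values of the signal.

Three further ideas are borrowed. Our cubics come from the reflection of zeros in phase retrieval [8]. Theorem 1 uses the ambiguity of smooth roots at points of flat contact, cf. [9]. Theorem 3 uses a Borsuk–Ulam theorem to defeat finitely many continuous measurements, as in non-linear approximation [10]. We know of no earlier bounds on the time needed for fairness in the model of [1].

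## III. Notation, Preliminaries and Our Model

Throughout, $N\ge3$ and $\delta\in(0,1/10]$ are fixed, and signals lie in $\Pi=[-1,1]$. We write $\pi(k)$ for the signal at time $k$, a bare $\pi$ for the usual constant, and $\mathrm j$ for the imaginary unit. The letters $c,C$ denote positive constants that depend only on their subscripts and may change between occurrences.

A *lottery* is a probability measure $\nu$ on $\Pi$, and $f[\nu]=\int f\,d\nu$. For $v\in\mathbb R^N$, let $\operatorname{gap}v=\max_iv_i-\min_iv_i$.

**Definition 1 (Ensemble).** An ensemble is a vector $p=(p_1,\dots,p_N)$ of continuous *responses* $p_i:\Pi\to[\delta,1-\delta]$. Given the past and $\pi(k)$, the commitments $u_i(k)\in\{0,1\}$ are independent, and $u_i(k)=1$ with probability $p_i(\pi(k))$.

In the language of [1], each agent has two constant transition maps and outputs its state. All ensembles in our lower bounds have smooth responses, so they satisfy hypotheses (i)–(iv) of [1, Theorem 2].

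**Definition 2 (Meter).** A meter is a Markov kernel $M(b\mid u)$ from $\{0,1\}^N$ to a finite set of readings. The reading at time $k$ is drawn from $M(\cdot\mid u(k))$. The *exact meter* reports $y(k)=\sum_iu_i(k)$.

For example, a meter may solve the AC power flow of a fixed network, add the losses and independent noise, and round the result.

**Definition 3 (Controller).** A controller chooses $\pi(k)$ as a measurable function of $k$, the earlier readings, and an independent random seed.

Filters with memory are absorbed into the controller. We use one topological result.

**Dold's theorem [11].** *If a cyclic group of prime order acts freely and orthogonally on the spheres $S^m$ and $S^n$, and there is a continuous equivariant map $S^m\to S^n$, then $m\le n$.*

## IV. The Closed-Loop Model as a Sequential Experiment

The controller knows the meter and a class of ensembles, but not the ensemble itself. Each signal serves both to allocate and to experiment.

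### A. Our Objective

A lottery $\nu$ is *fair* for $p$ if $\operatorname{gap}p[\nu]=0$, and $p$ is *feasible* if it has a fair lottery. Feasibility is necessary for fairness in the sense of [1]. Indeed, if the time averages of the $u_i$ converge to a common limit, then every weak limit point of the expected empirical laws of the signal is a fair lottery.

We give the controller $T$ steps free of charge and assess the next $T$:
$$U_T=\mathbb E\operatorname{gap}\Big(\frac1T\sum_{k=T+1}^{2T}u(k)\Big).$$
For a class $\mathcal P$ of ensembles and the exact meter, let $R(\mathcal P,T)$ be the infimum over controllers of $\sup_{p\in\mathcal P}U_T$. We consider two kinds of classes.

- $\mathcal P_d$ consists of the feasible ensembles of polynomials of degree at most $d$.
- $\mathcal A_\rho$, for $1<\rho\le2$, consists of the feasible ensembles whose responses extend holomorphically to $E_\rho$ with modulus at most $2$. Here $E_\rho$ is the open ellipse with foci $\pm1$ and semi-axis sum $\rho$.

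A feasible ensemble of the logistic responses in [1], restricted to $\Pi$, lies in $\mathcal A_\rho$ when $\delta$ and $\rho-1$ are small enough.

As a benchmark, suppose that every DER is metered. One can then estimate each $p_i$ at $d+1$ signals, interpolate, and use the lottery that minimises the estimated gap. Hoeffding's inequality gives $U_T\le C_d\sqrt{\log N/T}$ on $\mathcal P_d$.

Let $\bar\nu$ denote the law of $\pi(k)$ when $k$ is uniform on $\{T+1,\dots,2T\}$. The next lemma collects standard facts, cf. [12].

**Lemma 1.**

1. *$U_T\ge\operatorname{gap}p[\bar\nu]$.*
2. *If the controller computes a lottery $\hat\nu$ from the first $T$ steps and then samples the signals independently from it, then $U_T\le\mathbb E\operatorname{gap}p[\hat\nu]+\sqrt{2\log N/T}$.*
3. *Let one controller be run against two sources, which answer the signal $t$ by a fresh reading of law $P_t$ and $P'_t$, respectively. If $\chi^2(P_t\Vert P'_t)\le\kappa$ for all $t$, then $\operatorname{TV}(\bar\nu,\bar\nu')\le\sqrt{T\kappa}$.*

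*Proof.* The gap is convex, so Jensen's inequality gives 1. Given $\hat\nu$, each share is a mean of $T$ independent Bernoulli variables, and the sub-Gaussian maximal inequality gives 2.

For 3, relative entropy is at most $\chi^2$. By the chain rule, the relative entropy between the laws of the seed and the first $2T$ readings is at most $2T\kappa$. The signals are functions of these variables, so Pinsker's inequality gives the claim. ∎

### B. A Motivating Negative Result

Let $\omega=e^{2\pi\mathrm j/N}$. For $Q:\Pi\to\mathbb C$ and $a>0$, consider the ensemble
$$p_i(t)=\frac12+\frac t4+a\operatorname{Re}\big(\omega^iQ(t)\big).\tag{1}$$
Since $\sum_i\omega^i=\sum_i\omega^{2i}=0$, the numbers $\operatorname{Re}(\omega^iZ)$ have mean zero and mean square $|Z|^2/2$. The range of a set of numbers is at least twice its standard deviation, so
$$\operatorname{gap}p[\nu]\ge\sqrt2\,a\,|Q[\nu]|.\tag{2}$$
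In particular, $\nu$ is fair exactly when $Q[\nu]=0$.

**Theorem 1.** *There are two feasible ensembles with strictly increasing $C^\infty$ responses and the following property. With the exact meter, every controller has, on at least one of them,*
$$\mathbb P\Big(\limsup_{T\to\infty}\operatorname{gap}\Big(\frac1T\sum_{k=1}^Tu(k)\Big)\ge c\Big)\ge\frac12 ,$$
*where $c>0$ is absolute.*

*Proof.* Fix smooth real functions $g,h$ with $g=0$ on $[-1,0]$, $g(1)=1$, $h=0$ on $[0,1]$, $h(-1)=-1$ and $h(-1/2)=1$. Use (1) with
$$Q_\pm=1-2g+\mathrm j(g\pm h).$$
For a small absolute $a$, the responses are strictly increasing and lie in $[\delta,1-\delta]$. Both ensembles are feasible, because $Q_+(-1)=Q_-(-1/2)=1-\mathrm j$ and $Q_\pm(1)=-1+\mathrm j$.

At every $t$, the number $Q_-(t)$ equals $Q_+(t)$ or its conjugate. The two vectors of responses at $t$ are therefore permutations of each other. Hence the signal process has the same law under both ensembles.

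On the other hand, $\operatorname{Re}Q_++\operatorname{Im}Q_++\operatorname{Im}Q_-=1$. Thus $\max_\pm|Q_\pm[\nu]|\ge1/3$ for every lottery $\nu$. Apply this to the empirical law $\nu_T$ of $\pi(1),\dots,\pi(T)$. For one of the signs, $\limsup|Q_\pm[\nu_T]|\ge1/3$ with probability at least $1/2$. The strong law for martingales gives $T^{-1}\sum_{k\le T}u(k)-p[\nu_T]\to0$ almost surely, and (2) completes the proof. ∎

This example relies on responses that meet to infinite order, which distinct polynomials cannot do. We show next that cubics nevertheless conceal the same information for an exponentially long time.

## V. The Main Results

### A. The Exact Meter

**Theorem 2.** *For all $N\ge3$ and $T\ge1$, the following hold.*

*(i) If $d\in\{1,2\}$, then*
$$\tfrac3{32}\min\{1,(N^2/T)^{1/4}\}\le R(\mathcal P_d,T)\le C\min\{1,(N^2/T)^{1/4}\}.$$

*(ii) If $d\ge3$, then*
$$\tfrac1{40}T^{-1/(2N)}\le R(\mathcal P_d,T)\le C_d\,T^{-1/(2N)}.$$

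*(iii) If $1<\rho\le2$, then*
$$\tfrac1{40}T^{-1/(2N)}\le R(\mathcal A_\rho,T)\le C_\rho\,T^{-c_\rho/N}.$$

*The lower bounds in (ii) and (iii) are witnessed by two ensembles with strictly increasing cubic responses. Each has a fair lottery that also meets the reference $r=N/2$ on average.*

We prove the lower bounds in (ii) and (iii), then the corresponding upper bounds, and then (i). The first step is that the count almost completely hides the phase of $Q$.

**Lemma 2.** *Let $P$ and $P'$ be the laws of sums of independent Bernoulli variables with parameters $m+\operatorname{Re}(\omega^iZ)$ and $m+\operatorname{Re}(\omega^iZ')$, $i=1,\dots,N$. If $|Z|=|Z'|$ and all parameters lie in $[3/20,17/20]$, then*
$$\chi^2(P\Vert P')\le16\,(10|Z|^2/3)^N.$$

*Proof.* The generating function of $P$ is
$$\prod_{i=1}^N\Big(1+(z-1)m+\frac{z-1}2\big(\omega^iZ+\omega^{-i}\bar Z\big)\Big).$$
This is a polynomial of degree at most $N$ in $(Z,\bar Z)$, and it is invariant under $Z\mapsto\omega Z$. It therefore contains only powers of $Z\bar Z$ and the monomials $Z^N$ and $\bar Z^N$. The last two have coefficient $(-1)^{N+1}((z-1)/2)^N$. Consequently,
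$$|P(y)-P'(y)|\le4|Z|^N2^{-N}\binom Ny.$$
Also $P'(y)\ge\binom Ny(3/20)^N$. Summing $(P(y)-P'(y))^2/P'(y)$ over $y$ gives the claim. ∎

*Proof of the lower bounds in (ii) and (iii).* Let
$$Q_1(t)=1-3t^2+\mathrm jt\big(\tfrac52-t^2\big),\qquad Q_2(t)=1-t^2+\mathrm jt\big(\tfrac32+t^2\big).$$
Direct expansion gives
$$|Q_1|^2=|Q_2|^2=1+\tfrac14t^2+4t^4+t^6\le\tfrac{25}4,\qquad 3\operatorname{Re}Q_2-\operatorname{Re}Q_1=2.\tag{3}$$
Let $p^1,p^2$ be the ensembles (1) built from $Q_1,Q_2$, with $a=T^{-1/(2N)}/25$.

By (3), the responses lie in $[3/20,17/20]$. They are strictly increasing because $|Q_\ell'|^2\le145/4<(25/4)^2$ on $\Pi$. The uniform law on $\Pi$ is fair for $p^1$, and equal masses at $\pm1$ are fair for $p^2$. In both cases every share is $1/2$.

Thus both ensembles lie in $\mathcal P_3$. They also lie in $\mathcal A_\rho$, since $|t|\le5/4$ on $E_2$ and the polynomials $p_i^\ell$ have modulus at most $1/2+5/16+11/25<2$ there.

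By Lemma 2, the $\chi^2$-divergence between the two laws of the count is at most $16(5a)^{2N}=16\cdot5^{-2N}/T$ at every signal. Fix a controller. Lemma 1 gives
$$\operatorname{TV}(\bar\nu_1,\bar\nu_2)\le4\cdot5^{-N}\le0.032.$$
Put $X_\ell=\operatorname{Re}Q_\ell[\bar\nu_\ell]$. The range of $\operatorname{Re}Q_1$ has length $3$, so (3) gives $3X_2-X_1\ge2-3\cdot0.032$. Hence
$$\max\{|X_1|,|X_2|\}\ge0.476.\tag{4}$$
By Lemma 1 and (2), one of the ensembles has $U_T\ge0.476\sqrt2\,a\ge T^{-1/(2N)}/40$. ∎

The unfairness here is spread over the ensemble: the standard deviation of the expected shares is also at least $T^{-1/(2N)}/80$.

For the upper bounds, let $\mu$ be the arcsine law on $\Pi$, and let $G(f)=\exp\int\log|f|\,d\mu$. Write $P^p(t,y)$ for the probability of count $y$ at signal $t$, and use the norm
$$\|F\|^2=\sum_y\int F(t,y)^2\,d\mu(t).$$

**Lemma 3.** *For any ensembles $p,q$ and any $i$, there is an $l$ with $G(p_i-q_l)\le\|P^p-P^q\|^{1/N}$.*

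*Proof.* By independence,
$$\sum_yP^q(t,y)\,z^{N-y}(z-1)^y=\prod_{l=1}^N\big(z-q_l(t)\big).$$
Take $z=p_i(t)$, for which the corresponding sum for $p$ vanishes. Since $\sum_yz^{N-y}(1-z)^y\le1$, the Cauchy–Schwarz inequality gives
$$\prod_l|p_i(t)-q_l(t)|^2\le\sum_y\big(P^p(t,y)-P^q(t,y)\big)^2.$$
Take logarithms and integrate. Jensen's inequality yields $\prod_lG(p_i-q_l)\le\|P^p-P^q\|$. ∎

The next lemma is classical; its first part is Mahler's inequality [13].

**Lemma 4.** *If $f$ is a polynomial of degree at most $d$, then $\max_\Pi|f|\le4^dG(f)$. There is $\theta=\theta(\rho)\in(0,1]$ such that every holomorphic $f$ with $|f|\le4$ on $E_\rho$ satisfies $\max_\Pi|f|\le4G(f)^\theta$.*

*Proof.* We may assume $f\not\equiv0$. For a polynomial, write $z^df((z+1/z)/2)=\alpha\prod_l(z-z_l)$, with at most $2d$ factors. On the unit circle, its modulus is at most $4^d|\alpha|\prod_l\max\{1,|z_l|\}$. This equals $4^dG(f)$ by Jensen's formula.

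For holomorphic $f$, the function $v=\log(4/|f|)$ is non-negative and superharmonic. By the Riesz decomposition [14], it is the sum of a non-negative harmonic function and Green functions $g(\cdot,z_n)$ of $E_\rho$. We claim that each summand $\phi$ satisfies $\phi[\mu]\le A\min_\Pi\phi$, with $A\ge1$ depending only on $\rho$.

Fix $\rho'\in(1,\rho)$. If $\phi$ is harmonic on $E_{\rho'}$, the claim is Harnack's inequality. Otherwise $\phi=g(\cdot,z)$ with $z\in E_{\rho'}$. Then $\min_\Pi\phi\ge c_\rho$ by compactness. Moreover $\phi[\mu]\le C_\rho$, because $g(t,z)\le\log(\operatorname{diam}E_\rho/|t-z|)$ and $\int\log|t-z|\,d\mu(t)\ge-\log2$.

Summing gives $v[\mu]\le A\min_\Pi v$, which implies the assertion with $\theta=1/A$. ∎

**Lemma 5.** *Suppose that each of $n$ steps is, independently with probability $\gamma\in(0,1]$, a probe, whose signal is drawn independently from $\mu$. From the probes alone one can compute a lottery $\hat\nu$ such that*
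$$\mathbb E\operatorname{gap}p[\hat\nu]\le C_d(\gamma n)^{-1/(2N)}\quad\text{for all }p\in\mathcal P_d.$$
*For $\gamma=1$, one can likewise achieve $C_\rho n^{-c_\rho/N}$ on $\mathcal A_\rho$, with $c_\rho\le1/4$.*

*Proof.* Let $\phi_0,\phi_1,\dots$ be the Chebyshev polynomials, orthonormal with respect to $\mu$. Put
$$\hat P(t,y)=\sum_{l=0}^J\phi_l(t)\,\frac1{\gamma n}\sum_{k\text{ a probe}}\phi_l(\pi(k))\,\mathbf 1\{y(k)=y\}.$$
Each coefficient is an unbiased estimate of the corresponding coefficient of $P^p$. Its variance is at most $(\gamma n)^{-1}\int\phi_l(t)^2P^p(t,y)\,d\mu(t)$. These variances sum to at most $(J+1)/(\gamma n)$.

Fix a uniformly dense sequence in the class, and a fair lottery for each member. Let $q$ be the first member that minimises $\|P^q-\hat P\|$ up to an additive $(\gamma n)^{-1/2}$, and let $\hat\nu$ be its fair lottery. Then
$$D:=\|P^q-P^p\|\le2\|\hat P-P^p\|+(\gamma n)^{-1/2}.$$

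For $\mathcal P_d$, take $J=dN$. There is no truncation error, so $\mathbb ED\le3\sqrt{(dN+1)/(\gamma n)}$. By Lemmas 3 and 4, each $p_i$ is uniformly within $4^dD^{1/N}$ of some $q_l$. All the $q_l[\hat\nu]$ are equal, so $\operatorname{gap}p[\hat\nu]\le2\cdot4^dD^{1/N}$. Now apply Jensen's inequality, noting that $(9(dN+1))^{1/(2N)}\le C_d$.

For $\mathcal A_\rho$, we have $\sum_y|P^p(t,y)|\le\prod_i(|p_i(t)|+|1-p_i(t)|)\le5^N$ on $E_\rho$. Cauchy's estimate bounds the norm of the $l$-th vector of Chebyshev coefficients by $\sqrt2\,5^N\rho^{-l}$. With $J=\lceil(N\log5+\log n)/\log\rho\rceil$, the truncation error is at most $C_\rho/n$. Hence $\mathbb ED\le C_\rho\sqrt N\,n^{-1/4}$. Lemmas 3 and 4 give $\operatorname{gap}p[\hat\nu]\le8D^{\theta/N}$, and the claim follows with $c_\rho=\theta/4$. ∎

*Proof of the upper bounds in (ii) and (iii).* If $T\le N^2$, then $T^{-1/(2N)}\ge2/3$, and $U_T\le1$ suffices. Otherwise, apply Lemma 5 with $n=T$ and $\gamma=1$, and then sample from $\hat\nu$. The extra term in Lemma 1 satisfies $\sqrt{2\log N/T}\le T^{-1/4}\le T^{-1/(2N)}$. ∎

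For quadratic responses, the mean and variance of the count turn out to be enough. Define
$$m=\frac1N\sum_ip_i,\qquad f_i=p_i-m,\qquad H(s,t)=\sum_if_i(s)f_i(t),\qquad V(t)=H(t,t).$$
For a polynomial $V=\sum_lV_lt^l$, let $\|V\|_1=\sum_l|V_l|$.

**Lemma 6.** *Let $p,p'\in\mathcal P_2$ and $\eta=\|V-V'\|_1$. Every fair lottery $\nu'$ for $p'$ satisfies $\operatorname{gap}p[\nu']\le\sqrt{6\eta}$.*

*Proof.* Let $\beta$ be the sum of the squared coefficients of $t$ in the $f_i$. Expanding both sides gives
$$H(s,t)=V_0+V_1\frac{s+t}2+V_2\frac{s^2+t^2}2+V_3\frac{st(s+t)}2+V_4s^2t^2-\frac\beta2(s-t)^2.$$
With $\Delta=\beta'-\beta$, it follows that
$$\Big|H(s,t)-H'(s,t)-\frac\Delta2(s-t)^2\Big|\le\eta\quad\text{on }\Pi^2.\tag{5}$$

Let $\nu$ be fair for $p$. Both $H$ and $H'$ integrate to zero against $\nu\otimes\nu'$, while $(s-t)^2$ integrates to at least $\operatorname{Var}\nu'$. Thus (5) gives $|\Delta|\operatorname{Var}\nu'\le2\eta$.

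Integrating (5) against $\nu'\otimes\nu'$ now gives
$$\sum_if_i[\nu']^2\le\eta+|\Delta|\operatorname{Var}\nu'\le3\eta.$$
The squared gap is at most twice this sum. ∎

*Proof of (i).* For the upper bound, we may assume $d=2$ and $T\ge10$. Let $y,y'$ be independent counts at the same signal $t$, and put
$$W=\frac{y+y'}2-\frac{yy'}N-\frac{(y-y')^2}2.$$
Then $\mathbb EW=Nm-Nm^2-\operatorname{Var}y=V(t)$. With $e=y-Nm$ and $e'=y'-Nm$,
$$W-\mathbb EW=\big(\tfrac12-m\big)(e+e')-\frac{ee'}N-\Big(\frac{(e-e')^2}2-\operatorname{Var}y\Big).$$
Since $\mathbb Ee^2\le N/4$ and $\mathbb E(e-e')^4\le3N^2/4+N/2$, the standard deviation of $W$ is at most $N$.

Average $\lfloor T/10\rfloor$ copies of $W$ at each of five fixed signals, and interpolate. This gives a quartic $\hat V$ with $\mathbb E\|\hat V-V\|_1\le CN/\sqrt T$. Choose $p'\in\mathcal P_2$ minimising $\|V'-\hat V\|_1$ up to an additive $N/\sqrt T$, and sample from a fair lottery for $p'$. Then $\mathbb E\|V-V'\|_1\le CN/\sqrt T$. Lemmas 6 and 1 give $U_T\le C(N^2/T)^{1/4}$.

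For the lower bound, let $a=\frac18\min\{1,(N^2/T)^{1/4}\}$. For $\sigma=\pm1$, put $x(t)=a(1+\sigma t)/2$ and
$$p_1=\tfrac12+x,\qquad p_2=\tfrac12-x,\qquad p_i=\tfrac12\quad(i\ge3).$$
The constant signal $-\sigma$ is fair. We compare these two ensembles with the one whose responses all equal $1/2$, which we index by $0$.

Let $s_i=2u_i-1$ and $S=\sum_is_i$. The likelihood ratio of $u$ is $(1+2xs_1)(1-2xs_2)$. Conditioning on $S$ shows that the likelihood ratio of the count is
$$1-4x^2\frac{S^2-N}{N(N-1)}.$$
Under ensemble $0$, we have $\mathbb E(S^2-N)^2=2N(N-1)$. The $\chi^2$-divergence is therefore $32x^4/(N(N-1))\le64a^4/N^2$.

By Lemma 1, $\operatorname{TV}(\bar\nu_\sigma,\bar\nu_0)\le1/8$, and so
$$U_T\ge a\int(1+\sigma t)\,d\bar\nu_\sigma\ge a\Big(\int(1+\sigma t)\,d\bar\nu_0-\frac14\Big).$$
The average of the right-hand side over $\sigma$ is $3a/4$. ∎

### B. Arbitrary Meters and AC Losses

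The lower bounds of Theorem 2 hold for any meter whose reading depends on $u$ only through the count, because the controller can simulate such a meter. This includes equal DERs at one bus of a lossy network. For a general network the symmetry used in Lemma 2 is absent, and we replace it by a topological argument.

**Theorem 3.** *Consider any meter with $B\ge2$ readings, and let $K=\lceil(N-2)/(B-1)\rceil$. For every $T\ge1$, there are two ensembles with sinusoidal responses, both in $\mathcal A_2$, such that every controller has, on one of them,*
$$U_T\ge c\min\Big\{1,\ \sqrt{\frac KN}\,\max\Big\{1,\sqrt{\frac K{\log(2KT)}}\Big\}\,T^{-1/(2K)}\Big\}.\tag{6}$$
*Consequently, there is an absolute $\varepsilon_0>0$ such that achieving $U_T\le\varepsilon\le\varepsilon_0$ throughout $\mathcal A_2$ requires*
$$\log(2NT)\ge\frac{cN}{B+\varepsilon^2B^2}.\tag{7}$$

*Proof.* Set
$$L=\log(4096K^2T),\qquad\lambda=\min\{L,K\},\qquad h=\frac{L+\lambda}{2K},\qquad a=\min\Big\{\frac12,\frac{\sqrt{3\lambda/(4N)}}{\sinh h}\Big\}.$$
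For $w\in\mathbb C^N$ with $\max_i|w_i|=1$ and for $\varphi\in\mathbb C$, put
$$x_i(\varphi)=\frac a2\big(w_ie^{\mathrm j\varphi}+\bar w_ie^{-\mathrm j\varphi}\big),$$
$$F_b(\varphi)=\sum_uM(b\mid u)\prod_i\frac{1+(2u_i-1)x_i(\varphi)}2=\sum_{|n|\le N}c_{b,n}(w)e^{\mathrm jn\varphi}.$$
For real $\varphi$, the vector $F(\varphi)$ is the law of the reading when DER $i$ is active with probability $(1+x_i(\varphi))/2$. In sums over $b$ we omit readings that never occur, so that $F_b(\varphi)>0$ for real $\varphi$.

*Step 1: cancelling the low harmonics.* Let $\psi_{il}=\max\{|w_i-w_l|-1,0\}$, and consider the equations
$$c_{b,n}(w)=0\quad(1\le b<B,\ 1\le n<K),\qquad\sum_iw_i=0,\qquad\sum_{i,l}\psi_{il}(w_i-w_l)^2=0.\tag{8}$$
There are $(B-1)(K-1)+2\le N-1$ of them, and their left-hand sides are continuous. If $w$ is multiplied by a unit complex number $\zeta$, they are multiplied by $\zeta^n$, $\zeta$ and $\zeta^2$, respectively.

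Restrict $\zeta$ to the roots of unity of a prime order exceeding $\max\{K,2\}$. Both actions are then free away from the origin. If (8) had no solution, normalisation would give an equivariant map from $S^{2N-1}$ to a sphere of dimension at most $2N-3$. This contradicts Dold's theorem.

Fix a solution $w$. The $F_b$ are real on the real line and sum to one. Hence $c_{b,n}=0$ for all $b$ and all $0<|n|<K$.

*Step 2: the DERs remain unequal.* Choose $i$ with $|w_i|=1$. Since $\sum_lw_l=0$, some $l$ has $\operatorname{Re}(w_l\bar w_i)<0$, and then $\psi_{il}>0$. For every $Z\in\mathbb C$, the last equation in (8) gives
$$\sum_{i,l}\psi_{il}\big(\operatorname{Re}((w_i-w_l)Z)\big)^2=\frac{|Z|^2}2\sum_{i,l}\psi_{il}|w_i-w_l|^2\ge\frac{|Z|^2}2\sum_{i,l}\psi_{il}.$$
Therefore
$$\operatorname{gap}\big(\operatorname{Re}(w_iZ)\big)_{i=1}^N\ge|Z|/\sqrt2.\tag{9}$$

*Step 3: bounding the high harmonics.* For real $\varphi$, we have $|x_i(\varphi)|\le1/2$. Since $\cosh h-1\le\sinh h$, we also have $|x_i(\varphi-\mathrm jh)-x_i(\varphi)|\le a\sinh h$. For real $x\in(-1,1)$ and complex $x'$,
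$$\sum_{s=\pm1}\frac{|(1+sx')/2|^2}{(1+sx)/2}=1+\frac{|x'-x|^2}{1-x^2}.$$
Multiply these identities over the DERs, and apply the Cauchy–Schwarz inequality to the sum defining $F_b$. This gives
$$\sum_b\frac{|F_b(\varphi-\mathrm jh)|^2}{F_b(\varphi)}\le\exp\Big(\frac43Na^2\sinh^2h\Big)\le e^\lambda.\tag{10}$$

Over a period, the mean of $F_b(\varphi-\mathrm jh)e^{-\mathrm jn\varphi}$ is $c_{b,n}e^{nh}$, and the mean of $F_b(\varphi)$ is $c_{b,0}$. A second application of Cauchy–Schwarz, together with (10), gives
$$\sum_b\frac{|c_{b,n}|^2}{c_{b,0}}\le e^{\lambda-2nh}\qquad(n\ge1).$$

Let $F_0$ denote the law $(c_{b,0})_b$. Since $h\ge1/K$, we have $1-e^{-h}\ge1/(2K)$. Step 1, the symmetry $c_{b,-n}=\overline{c_{b,n}}$ and Minkowski's inequality now give, for every real $\varphi$,
$$\chi^2\big(F(\varphi)\Vert F_0\big)\le\Big(2\sum_{n\ge K}e^{\lambda/2-nh}\Big)^2\le16K^2e^{-L}=\frac1{256T}.\tag{11}$$

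*Step 4: two incompatible ensembles.* For $\ell=1,2$, let
$$p_i^\ell(t)=\frac{1+x_i(\ell\pi t/2)}2.$$
These responses lie in $[1/4,3/4]$ on $\Pi$. On $E_2$, their modulus is at most $(1+\frac12\cosh\frac{3\pi}4)/2<2$. Equal masses at $\pm1/\ell$ form a fair lottery for $p^\ell$. Thus both ensembles lie in $\mathcal A_2$.

Let $\bar\nu_0$ arise from feeding the controller independent readings of law $F_0$. By (11) and Lemma 1, $\operatorname{TV}(\bar\nu_\ell,\bar\nu_0)\le1/16$. Put $X_\ell=\int\cos(\ell\pi t/2)\,d\bar\nu_\ell$. Since $2\cos(\pi t/2)-\cos(\pi t)\ge1$ on $\Pi$, we obtain
$$2X_1-X_2\ge1-\tfrac2{16}-\tfrac2{16}.$$
Hence $\max_\ell|X_\ell|\ge1/4$. By (9) and Lemma 1, one of the ensembles has $U_T\ge a/(8\sqrt2)$.

It remains to estimate $a$.

- If $L\le K$, then $h=L/K\le1$ and $\sinh h\le1.2h$, so $a\ge c\min\{1,K/\sqrt{NL}\}$.
- If $L>K$, then $\sinh h\le e^{L/(2K)}\le64\,T^{1/(2K)}$, so $a\ge c\sqrt{K/N}\,T^{-1/(2K)}$.

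As $\log(2KT)\le L\le12\log(2KT)$, both cases give (6).

Finally, suppose that the right-hand side of (6) is at most $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is smaller than the constant in (6). Either $\log T\ge K$, or $T^{-1/(2K)}\ge e^{-1/2}$ and hence $\log(2KT)\ge cK^2/(N\varepsilon^2)$. Since $N/(3B)\le K\le N$, this proves (7). ∎

For fixed $B$ and $\varepsilon\le\varepsilon_0$, the time is exponential in $N$. It remains super-polynomial when $B=o(\sqrt{N/\log N})$. Some restriction on $B$ is needed, since a meter with $2^N$ readings can report every DER.

### C. Predictability against Fairness

A participant benefits from predictability only if the long-run behaviour sets in within a reasonable time. We use a weak version of this requirement.

**Definition 4.** A controller, started from a given state, is *predictable with horizon $\tau$* on a class if every ensemble $p$ in the class has a lottery $\nu_p$ such that:

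1. the expected empirical laws of the signal converge weakly to $\nu_p$;
2. the time averages of $u(k)$ converge almost surely to $p[\nu_p]$;
3. the second moments of $\nu_p$ and of $\bar\nu$, taken with $T=\tau$, differ by at most $1/20$.

**Theorem 4.** *Let $d\ge3$ and $\tau\ge1$, and use the exact meter.*

*(i) Every controller that is predictable with horizon $\tau$ on $\mathcal P_d$ has*
$$\operatorname{gap}p[\nu_p]\ge\tfrac1{60}\tau^{-1/(2N)}\quad\text{for some }p\in\mathcal P_d.$$

*(ii) There is a time-invariant controller with linear iISS state dynamics, a Borel output map, and an i.i.d. dither as an additional input, with the following properties. It is predictable with horizon $\tau$ on $\mathcal P_d$ from every initial state. For every $p\in\mathcal P_d$, the loop has a unique attractive invariant measure, and*
$$\operatorname{gap}p[\nu_p]\le C_d\,\tau^{-1/(2N+1)}.$$

*Proof.* (i) Use the cubic ensembles of Theorem 2 with $T=\tau$. Replacing $\bar\nu_\ell$ by $\nu_{p^\ell}$ changes $X_\ell$ by at most $3/20$. By (4) and (2), one of the long-run gaps is at least $0.326\sqrt2\,a\ge\tau^{-1/(2N)}/60$.

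(ii) Let the state store the last $\tau$ counts and dither values. This shift register is linear and nilpotent, and hence iISS. At each step, the dither makes the controller probe with probability $\gamma=\tau^{-1/(2N+1)}$. Otherwise, the controller samples from the lottery $\hat\nu$ that Lemma 5 computes from the probes of the last $\tau$ steps.

The times and signals of the probes depend only on the dither, so the probe records are i.i.d. For $k>\tau$, the law of $\pi(k)$ is therefore
$$\nu_p=\gamma\mu+(1-\gamma)\mathbb E\hat\nu,$$
whatever the initial state.

Generate the commitments from i.i.d. uniform variables. After $2\tau+1$ steps, the state of the loop is a fixed function of the last $2\tau+1$ values of these variables and of the dither. This gives a unique attractive invariant measure. The strong law for finitely dependent stationary sequences gives the convergence of the time averages. Finally, Lemma 5 gives
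$$\operatorname{gap}p[\nu_p]\le\gamma+C_d(\gamma\tau)^{-1/(2N)}\le C_d\,\tau^{-1/(2N+1)}.\qquad∎$$

The two bounds agree up to a factor depending only on $d$ whenever $\tau\le e^{N^2}$.

## VI. Numerical Consequences

The constants in Theorem 2 can be evaluated without simulation. The serial test case of [1] has $120$ equal DERs. For this size and the exact meter, every controller leaves an expected gap above $0.022$ on some cubic ensemble after $10^9$ steps. That is more than thirty years at one step per second. Guaranteeing a gap of $0.01$ takes at least $2.5^{240}>10^{95}$ steps.

That test case has $12$ DERs at each bus, and one might hope to gain by metering every bus. Place our cubic pair for $N=12$ at one bus, and give all other DERs the response $1/2+t/4$. Both ensembles remain feasible, and the other buses carry no information about which one is present. A gap of $0.01$ then still takes at least $2.5^{24}>3\cdot10^9$ steps.

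These are worst-case figures for unknown cubic responses. They make no claim about the particular logistic responses simulated in [1].

## VII. Conclusions and Further Work

We have determined how far the fairness goal of [1] can be pursued with one broadcast signal and an exact count of memoryless DERs. The worst-case time is polynomial for quadratic responses, exponential in $N$ for cubic ones, and infinite for smooth ones. A static meter with few readings forces an exponential time for sinusoidal responses, whatever the network. Since our lower bounds cover every controller, avoiding them requires more prior knowledge or a change to the loop.

One small change is enough. Suppose that the aggregator may broadcast a pair $(s,t)$, from which each DER picks one value by a private fair coin. The statistic $W$ then has mean $(V(s)+2H(s,t)+V(t))/4$. Interpolation on a grid estimates $H$ uniformly, with expected error $C_dN/\sqrt T$. Minimising the resulting estimate of $\sum_if_i[\nu]^2=\iint H\,d\nu\,d\nu$ gives $U_T\le C_d(N^2/T)^{1/4}$ on $\mathcal P_d$, for every $d$.

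Several questions remain. We have no matching upper bound for Theorem 3, and the exponents in Theorem 4 differ slightly. We have not addressed the computational cost of the controllers. It would also be useful to know whether a known amount of inertia in the DERs, which mixes their responses to successive signals, can play the role of the second signal.
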